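# Exact Asymptotic Error Rates for Renewal Process Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Records of event times are commonly classified by the likelihood rule, and one wants to know how fast its error probability falls with the observation time $T$. For $M$ light-tailed renewal processes, the known upper and lower bounds have different exponential rates. We close this gap. Assuming only that the hazards are positive and stay away from zero at infinity, we find the exact exponent $\eta^*$. We give a necessary and sufficient condition for the error to be at least of order $T^{-1/2}e^{-\eta^*T}$, and we find the exact amplitude, which can be periodic in $T$. The square root law can fail. For densities with tails $cx^{-a}e^{-\beta x}$ and distinct rates $\beta$, we find all the laws that replace it, with their constants. The same results hold for the Shannon entropy of the class label.

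## 1. Introduction

Spike trains, earthquake catalogues and streams of online messages are all records of event times. A recurring task is to decide which of $M$ known models produced a record of length $T$. The likelihood rule does this with the smallest error probability $P_e(T)$, so the decay of $P_e(T)$ tells us how long we have to watch.

For point processes, this decay has mostly been studied through bounds. Pawlak et al. [3] treated Poisson processes. For $M$ light-tailed renewal processes, Rong and Solo [1] obtained
$$(1+o(1))\frac{c^*}{\rho^*T}e^{-\rho^*T}\le P_e(T)\le(1+o(1))\frac{\alpha^*}{2\ln 2}e^{-\gamma^*T},\tag{1.1}$$
where $\gamma^*$ is a Bhattacharyya rate and $\rho^*$ a Kullback–Leibler rate. Since $\rho^*\ge2\gamma^*$, the two sides are exponentially far apart. Their sequel [2] deals with the Bhattacharyya bound for heavy tails. It also mentions the Chernoff bound and a lower bound by the squared affinity, whose rate here would be $2\gamma^*$.

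More is known for independent and identically distributed (iid) samples. The exponent is the smallest pair-wise Chernoff information [4, 7], and it also governs the posterior entropy [8]. The two-class prefactor goes back to [5, 6], and recent multi-class bounds match up to a constant factor [9]. Chernoff's exponent has been extended to general binary experiments and to counting processes, under conditions on the limiting Hellinger integrals [10–12].

The closest tools come from renewal theory. Chi [13] and Borovkov and Mogulskii [14] proved exact large deviation results for renewal-reward processes when the tilted law has exponential moments. In that range, their results point to a two-class prefactor $T^{-1/2}$. Zamparo [15] needs no such moments, but works on the logarithmic scale. Renewal theorems in the plane are due to Stam [16], among others, and to Berger [17] for lattice walks with stable limits. Berger, Giacomin and Khatib [18] found a regime with one macroscopic jump in a lattice model of DNA. These papers do not consider classification.

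Here we replace (1.1) by asymptotic equalities (Theorem 5). We find the true exponent under fewer assumptions than [1], and we characterize the square root law without assuming exponential moments for the tilted law. We also show that the errors of the hardest pairs add up exactly, even when several pairs tie.

The answer differs from the iid one. For iid samples with positive densities, the prefactor is always of order $n^{-1/2}$. A renewal process can instead be misclassified because one silent interval fills a fixed fraction of the window. We show that every prefactor $T^{-\nu}$ with $\nu\ge1/2$, $\nu\neq1$, occurs under the hypotheses of [1].

Section 2 sets up the problem and Section 3 reduces it to pairs of classes. Section 4 finds the pair-wise asymptotics. Section 5 contains the main theorem, Section 6 gives further examples and Section 7 concludes. The proofs are in three appendices.

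## 2. Preliminaries

We fix the model and the two quantities to be studied. Throughout, $C$ is a finite constant that may change from line to line, and $\log=\log_2$.

### 2.1 Renewal Process Properties

Class $k\in\{1,\dots,M\}$ is a renewal process started at time $0$. Its inter-event times (IETs) have density $p_k$, survivor function $S_k$ and hazard $h_k=p_k/S_k$. No two densities are equal a.e. As in [1], we take $0<h_k<\infty$ on $(0,\infty)$, and we assume the following everywhere.

**Assumption A1.** $\liminf_{x\to\infty}h_k(x)>0$ for every $k$.

The divergence conditions A2 and A2\* of [1] are not needed.

A trajectory on $[0,T]$ with event times $t_1<\dots<t_n$ has likelihood
$$L_k=S_k(T-t_n)\prod_{i=1}^np_k(x_i),\qquad x_i=t_i-t_{i-1},\quad t_0=0.$$
An integral of a function of the $L_k$ means a sum over $n\ge0$ of integrals over the event times.

### 2.2 Likelihood Classification

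Class $k$ has prior $\pi_k>0$. For a positive vector $q$, put
$$\ell_e(q)=\sum_kq_k-\max_kq_k,\qquad \ell_H(q)=\sum_kq_k\log\frac{\sum_jq_j}{q_k}.$$
Let $\ell$ be either function, and define
$$J(T)=\int\ell(\pi_1L_1,\dots,\pi_ML_M),\qquad J_{kj}(T)=\int\ell(\pi_kL_k,\pi_jL_j).$$
For $\ell=\ell_e$, $J(T)$ is the error rate $P_e(T)$. For $\ell=\ell_H$, it is the Shannon entropy $\mathcal H(T)$ of the label given the trajectory. We treat both at once.

## 3. Error Rate Bounds: Pairs and Triples

The lower bound in (1.1) comes from Fano's inequality. We use instead a bound whose defect involves three classes at a time. For each triple of classes, choose positive weights $s_k,s_j,s_l$ with sum $1$, and define the affinity
$$R_{kjl}(T)=\int L_k^{s_k}L_j^{s_j}L_l^{s_l}.$$

**Lemma 1. Pair-wise Reduction.** With $C$ depending only on $M$ and the weights,
$$\max_{k<j}J_{kj}\le J\le\sum_{k<j}J_{kj}\le J+C\sum_{k<j<l}R_{kjl}.$$

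*Proof.* In Appendix A.

## 4. Pair-wise Asymptotics for Renewal Processes

In this section we fix a pair $k\ne j$ and mostly omit its subscripts. We first express $J_{kj}$ through a random walk in the plane. We then find its exponent and its prefactor.

### 4.1 The Tilted Walk

Introduce
$$\Phi(s,\gamma)=\int_0^\infty p_k^{1-s}p_j^se^{\gamma x}dx,\qquad \mathcal C=\{(s,\gamma)\in[0,1]\times[0,\infty):\Phi(s,\gamma)\le1\},$$
and the log-ratios $y=\ln(p_j/p_k)$ and $z=\ln(S_j/S_k)$.

**Definition 1.** A *top point* is a point $(s,\eta)\in\mathcal C$ whose second coordinate $\eta=\eta_{kj}$ is maximal. We fix one and put
$$f(x)=p_k^{1-s}p_j^se^{\eta x},\qquad g(x)=S_k^{1-s}S_j^se^{\eta x}.$$
The pair is *Gaussian* if
$$\int f=1,\qquad \mu=\int xf<\infty,\qquad \sigma^2=\int y^2f<\infty,\qquad \int yf=0.$$

The rates in (1.1) are the minima over ordered pairs of
$$\gamma_{kj}=\max\{\gamma:(\tfrac12,\gamma)\in\mathcal C\},\qquad \rho_{kj}=\frac{\int p_k\ln(p_k/p_j)}{\int xp_k}.$$
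In [1], $\gamma_{kj}$ is the root of $\Phi(\frac12,\gamma)=1$. The two definitions agree when that root exists, but it need not exist (Section 6).

**Lemma 2. The Top Point.**

(a) $\mathcal C$ is compact and convex, $\eta>0$, and every top point has $0<s<1$.

(b) $\gamma_{kj}\le\eta<2\gamma_{kj}\le\rho_{kj}$.

(c) If $\Phi$ is finite near a top point, the pair is Gaussian.

(d) A Gaussian pair has only one top point.

*Proof.* In Appendix B.1.

Let $X_1,X_2,\dots$ be iid copies of a variable $X$ with the possibly defective density $f$. Put $Y=y(X)$ and
$$T_n=\sum_{i\le n}X_i,\qquad W_n=\sum_{i\le n}y(X_i),\qquad U=\sum_{n\ge0}P[(T_n,W_n)\in\cdot\,].$$
From now on, $P$ and $\mathrm E$ refer to this walk. Also put
$$\psi(w)=e^{-sw}\ell(\pi_k,\pi_je^w).$$
In two arguments, $\ell$ is homogeneous and nondecreasing, so $\ln\psi$ is 1-Lipschitz. Since $0<s<1$, $\psi$ decays exponentially in both directions.

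**Definition 2.** The pair is *lattice* if $y(x)-bx\in d\mathbb Z$ a.e. for some real $b$ and some $d>0$.

**Lemma 3. Tilted Representation.**

(a) We have
$$e^{\eta T}J_{kj}(T)=\int_{t\le T}g(T-t)\,\psi(w+z(T-t))\,U(dt,dw).\tag{4.1}$$

(b) For large $x$, $g(x)\le C\int_{x-1}^xf$. So $g$ is bounded and integrable, and $\sum_{m\ge0}g(m)<\infty$.

(c) Let $\mathcal Z=\{(\xi,\omega):\omega y(x)-\xi x\in2\pi\mathbb Z\text{ a.e.}\}$. For a non-lattice pair, $\mathcal Z=\{0\}$. For a lattice pair, $b$ is unique, there is a largest $d$, and for this $d$ we have $\mathcal Z=\frac{2\pi}d(b,1)\mathbb Z$.

*Proof.* In Appendix B.1.

We always use the largest $d$. The *amplitude* of the pair is
$$A(T)=\begin{cases}\displaystyle\int_0^\infty g(x)\,dx\int_{\mathbb R}\psi(w)\,dw,&\text{non-lattice},\\[3mm]\displaystyle d\sum_{m\in\mathbb Z}\int_0^\infty g(x)\,\psi\big(b(T-x)+z(x)+md\big)\,dx,&\text{lattice}.\end{cases}\tag{4.2}$$
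It is constant or has period $d/|b|$, and it lies between two positive constants. For the error rate,
$$\int\psi=\frac{\pi_k^{1-s}\pi_j^s}{s(1-s)}.$$
For the entropy, integration by parts gives the same value multiplied by $\pi/(\ln2\,\sin\pi s)$.

### 4.2 The Exponent

**Theorem 1. Pair-wise Exponent.** We have $J_{kj}(T)\le Ce^{-\eta T}$ and $-T^{-1}\ln J_{kj}(T)\to\eta$.

*Proof.* In Appendix B.2.

### 4.3 The Prefactor for a Centred Walk

The next result needs only one moment of $X$. Let $\chi(\omega)=\mathrm Ee^{i\omega Y}$.

**Theorem 2. Local Renewal Asymptotics.** Suppose that $\int f=1$, $\mu<\infty$ and
$$1-\chi(\omega)\sim e^{i\theta}\kappa(\omega)\quad\text{as }\omega\downarrow0,$$
where $|\theta|<\pi/2$ and $\kappa>0$ is regularly varying with index $\alpha\in(1,2]$. Choose $B_T\to\infty$ with $T\kappa(1/B_T)\to\mu$. Then
$$J_{kj}(T)\sim A(T)\,r(T)\,e^{-\eta T},\qquad r(T)=\frac{\Gamma(1+1/\alpha)\cos(\theta/\alpha)}{\pi\mu B_T}.$$
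In particular, a Gaussian pair has $r(T)=(2\pi\mu\sigma^2T)^{-1/2}$.

*Proof.* In Appendix B.3.

No part of the Gaussian condition can be dropped.

**Theorem 3. Converse.** If the pair is not Gaussian, then $\int_0^Te^{\eta t}J_{kj}(t)\,dt=o(\sqrt T)$.

*Proof.* In Appendix B.3.

### 4.4 Non-Gaussian Prefactors

To say what replaces the square root law, we need information on the tails.

**Assumption A3.** As $x\to\infty$, $p_k(x)\sim c_kx^{-a_k}e^{-\beta_kx}$ for every $k$, where $c_k,\beta_k>0$ and $a_k\in\mathbb R$.

A3 gives $h_k\to\beta_k$, so it implies A1. At the top point, put
$$a=(1-s)a_k+sa_j,\qquad c=c_k^{1-s}c_j^s,\qquad\Delta=\beta_k-\beta_j.$$
We call the pair *saturated* if $\beta_k=\beta_j=\eta$.

**Lemma 4. Trichotomy.** Assume A3, and let the pair be neither saturated nor Gaussian. Then $\Delta\ne0$, $\int f=1$, and $f(x)\sim cx^{-a}$ with $a>2$. Moreover, the pair is either

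- *critical*: $\mathrm EY=0$ and $a\le3$; or
- *gapped*: $\Delta\,\mathrm EY<0$.

**Theorem 4. Critical and Gapped Asymptotics.** In the setting of Lemma 4, $J_{kj}(T)\sim A(T)r(T)e^{-\eta T}$, with $r$ as follows.

(a) For a critical pair with $a=3$,
$$r(T)=(\pi\mu c\Delta^2\,T\ln T)^{-1/2}.$$

(b) For a critical pair with $a<3$, and with $\alpha=a-1$,
$$r(T)=\frac{\Gamma(1+1/\alpha)\sin(\pi/\alpha)}{\pi\mu|\Delta|}\left(\frac{\mu}{c\,\Gamma(-\alpha)\,T}\right)^{1/\alpha}.$$

(c) For a gapped pair, with $\lambda=|\Delta|\mu+|\mathrm EY|$ and $u=|\mathrm EY|/\lambda$,
$$r(T)=\frac{c|\Delta|}{\lambda^2u^a}\,T^{1-a}.$$

*Proofs.* In Appendix B.4.

*Remark.* In case (c), the main contribution comes from trajectories with one completed IET of length about $uT$.

## 5. Error Rate Asymptotics for Renewal Processes

We now combine Sections 3 and 4, and then work out the Gamma case. Let $\eta^*=\min_{k<j}\eta_{kj}$. Let $\mathcal D$ be the set of unordered pairs attaining the minimum, and let $\mathcal G$ be the set of Gaussian pairs in $\mathcal D$. Write $\bar A_{kj}$ for the time average of the amplitude (4.2).

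**Theorem 5. Exact Error Rate Asymptotics.** Assume A1.

(a) We have $P_e(T)\le Ce^{-\eta^*T}$ and
$$-\frac1T\ln P_e(T)\to\eta^*,\qquad\text{where }\ \gamma^*\le\eta^*<2\gamma^*\le\rho^*.$$

(b) With no further assumption,
$$\frac1{2\sqrt T}\int_0^Te^{\eta^*t}P_e(t)\,dt\to\sum_{\{k,j\}\in\mathcal G}\frac{\bar A_{kj}}{\sqrt{2\pi\mu_{kj}\sigma_{kj}^2}}.$$
Also, $\liminf\sqrt T\,e^{\eta^*T}P_e(T)>0$ if and only if $\mathcal G\neq\emptyset$.

(c) If $\mathcal G=\mathcal D$, then
$$P_e(T)\sim\frac{e^{-\eta^*T}}{\sqrt T}\sum_{\{k,j\}\in\mathcal D}\frac{A_{kj}(T)}{\sqrt{2\pi\mu_{kj}\sigma_{kj}^2}}.$$

(d) Suppose that A3 holds and no pair in $\mathcal D$ is saturated, as is the case when the $\beta_k$ are distinct. Then, with $r_{kj}$ from Theorems 2 and 4,
$$P_e(T)\sim e^{-\eta^*T}\sum_{\{k,j\}\in\mathcal D}A_{kj}(T)\,r_{kj}(T).$$

All four parts hold for $\mathcal H(T)$, with the amplitudes computed from $\ell_H$.

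*Proof.* In Appendix C.

*Remarks.*

(i) The lower rate $\rho^*$ in (1.1) is never the true rate, and neither is $2\gamma^*$. The upper rate $\gamma^*$ is correct exactly when some pair attaining it has a top point with $s=1/2$.

(ii) Under A3, if all $a_k\le1$, then $\int f\le1$ forces $\eta<(1-s)\beta_k+s\beta_j$. Every pair is then Gaussian by Lemma 2(c). So part (c) covers all Gamma classes and all finite Erlang mixtures, including those simulated in [1].

(iii) In (c) or (d), suppose that $\mathcal D$ is a single non-lattice pair. Then $\mathcal H(T)/P_e(T)\to\pi/(\ln2\,\sin\pi s)$.

**Gamma Example.** Let $p_k(x)=c_kx^{\theta_k-1}e^{-\beta_kx}$ with $c_k=\beta_k^{\theta_k}/\Gamma(\theta_k)$. Put
$$\theta(s)=(1-s)\theta_k+s\theta_j,\qquad \nu(s)=\big(c_k^{1-s}c_j^s\,\Gamma(\theta(s))\big)^{1/\theta(s)}.$$
Solving $\Phi=1$ gives
$$\eta=\max_{0\le s\le1}\{(1-s)\beta_k+s\beta_j-\nu(s)\}.$$
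At the maximizer, $f$ is the Gamma density with shape $\theta=\theta(s)$ and rate $\nu=\nu(s)$. With $\delta=\theta_j-\theta_k$,
$$\mu=\frac\theta\nu,\qquad \sigma^2=\delta^2(\ln\Gamma)''(\theta)+\frac{2\delta\Delta}\nu+\frac{\Delta^2\theta}{\nu^2}.$$
The pair is lattice exactly when the shapes agree. In that case $b=\Delta$ and $d=\theta|\ln(\beta_j/\beta_k)|$.

For instance, Poisson rates $1$ and $10$ give $\gamma^*\approx2.338$, $\eta^*\approx2.420$ and $\rho^*\approx6.697$. Here $\nu=9/\ln10$ and
$$P_e(T)\sim\frac{e^{-\eta^*T}}{\sqrt{2\pi\nu T}}\sum_{m\in\mathbb Z}\psi(m\ln10-9T).$$
The sum is a nonconstant periodic function of $T$.

## 6. Further Examples

The first example shows why $\mathcal C$ is defined by an inequality. The second shows that all the regimes of Theorem 4 occur. Both satisfy the hypotheses of the main theorem of [1].

**Inverse Gaussian Example.** Let
$$p_k(x)=\frac{u_k}{\sqrt{2\pi x^3}}\exp\Big(-\frac{(u_k-v_kx)^2}{2x}\Big),\qquad u_k,v_k>0.$$
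The largest finite value of $\Phi(\frac12,\cdot)$ is attained at $\gamma=(v_1^2+v_2^2)/4$, and it equals
$$\Big(\frac{2u_1u_2}{u_1^2+u_2^2}\Big)^{1/2}e^{(u_1v_1+u_2v_2)/2}.$$
For $(u_1,v_1)=(1,0.2)$ and $(u_2,v_2)=(7,0.1)$, this is about $0.83$. So the root used in [1, Theorem 2] does not exist, and its existence has to be added to the hypotheses of (1.1).

Theorem 5(c) still applies. Here $a_k=3/2$ and $\beta_k=v_k^2/2$, so by Lemma 4 every pair with $v_k\ne v_j$ is Gaussian.

**Arbitrary Powers.** Fix $a>2$ and let $X$ have density $f(x)=(a-1)(1+x)^{-a}$. Put
$$y_0(x)=x+1-Ke^{-x},\qquad K\ge K_0=\frac{1+\mathrm EX}{\mathrm Ee^{-X}}.$$
Then $\mathrm Ey_0(X)\le0$, with equality only for $K=K_0$. Since $y_0(x)>x$ for large $x$, we can choose $\eta>0$ with $\mathrm Ee^{\eta(y_0(X)-X)}>1$.

The function $\theta\mapsto\mathrm Ee^{\theta y_0(X)-\eta X}$ is continuous on $(-\infty,\eta]$. It is below $1$ at $0$, above $1$ at $\eta$, and tends to infinity as $\theta\to-\infty$. It therefore equals $1$ at points $\theta_1<0<\theta_2<\eta$. The densities
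$$p_i(x)=f(x)e^{\theta_iy_0(x)-\eta x},\qquad i=1,2,$$
form a non-lattice pair. They satisfy A3 with $a_i=a$ and $\beta_i=\eta-\theta_i$.

For $\theta=(1-s)\theta_1+s\theta_2$, we have $\Phi(s,\gamma)=\mathrm Ee^{\theta y_0(X)+(\gamma-\eta)X}$. Suppose that this is at most $1$ and that $\gamma\ge\eta$. Finiteness forces $\theta\le0$, so the exponent has nonnegative mean. By Jensen's inequality the exponent is constant, so $\theta=0$ and $\gamma=\eta$. Hence $f$ is the density of Definition 1.

For $K=K_0$ and $a<3$, the pair is critical, with prefactor $T^{-1/(a-1)}$. For $K=K_0$ and $a=3$, the prefactor is $(T\ln T)^{-1/2}$. For $K>K_0$, the pair is gapped, with prefactor $T^{1-a}$. This gives every power $T^{-\nu}$ with $\nu>1/2$ and $\nu\ne1$.

## 7. Conclusion

We found the exact multi-class error exponent for all renewal classes satisfying A1. We characterized the square root law and computed its amplitude. For exponential tails with power corrections, we also computed the critical and gapped laws.

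We have not obtained a pointwise prefactor for non-Gaussian pairs that are saturated, or for those covered by neither A3 nor Theorem 2. Parts (a) and (b) of Theorem 5 still apply to them.

## Appendix A. Proof for Section 3

*Proof of Lemma 1.* We argue pointwise and then integrate. Relabel so that $q_k=\pi_kL_k$ satisfy $q_1\ge q_2\ge\cdots$. For both choices of $\ell$,
$$\max_{k<j}\ell(q_k,q_j)=\ell(q_1,q_2)\le\ell(q)\le\sum_{k<j}\ell(q_k,q_j).$$
For $\ell_H$, the last step uses $\log(1+\sum x_j)\le\sum\log(1+x_j)$.

Let $\epsilon$ be the smallest of all the weights. Every pair other than $\{1,2\}$ satisfies
$$\ell(q_k,q_j)\le\ell(q_1,q_3)\le q_3\log\big(e(1+q_1/q_3)\big)\le Cq_1^\epsilon q_3^{1-\epsilon}\le Cq_1^{s_1}q_2^{s_2}q_3^{s_3}.$$
This gives the last inequality of the lemma. $\square$

## Appendix B. Proofs for Section 4

### B.1. Proofs for Section 4.1

*Proof of Lemma 2.* (a) The set $\mathcal C$ is convex by Hölder's inequality and closed by Fatou's lemma. It is bounded because $\Phi\ge\int\min(p_k,p_j)e^{\gamma x}dx$. It meets the lines $s=0$ and $s=1$ only at $\gamma=0$. Finally, $\Phi(\frac12,0)<1$, and A1 makes $\Phi(\frac12,\gamma)$ finite for small $\gamma>0$. Hence $\eta>0$ and $0<s<1$.

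(b) The first inequality holds by definition. The set $\mathcal C$ contains $(0,0)$, $(1,0)$ and $(s,\eta)$, so convexity gives $\gamma_{kj}\ge\eta/(2\max(s,1-s))>\eta/2$. If $\rho_{kj}<\infty$, Jensen's inequality under $p_k$ gives
$$0\ge\ln\Phi(\tfrac12,\gamma_{kj})\ge(\gamma_{kj}-\rho_{kj}/2)\int xp_k.$$

(c) Here $X$ and $Y$ have exponential moments, and $\Phi$ is smooth near $(s,\eta)$. If $\Phi<1$ or $\partial_s\Phi\ne0$ at this point, then $\Phi(s',\eta)<1$ for some nearby $s'$. We could then increase $\eta$. So $\int f=1$ and $\int yf=0$.

(d) Any top point $(s',\eta)$ satisfies $\mathrm Ee^{(s'-s)Y}\le1$. The variable $Y$ has mean zero, and it is not constant because $p_k\ne p_j$. Strict Jensen gives $s'=s$. $\square$

*Proof of Lemma 3.* (a) By homogeneity, $\ell(\pi_kL_k,\pi_jL_j)=L_k^{1-s}L_j^s\,\psi(\ln(L_j/L_k))$. Now substitute
$$e^{\eta T}L_k^{1-s}L_j^s=g(T-t_n)\prod_if(x_i),\qquad \ln\frac{L_j}{L_k}=z(T-t_n)+\sum_iy(x_i).$$

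(b) Since $e^{-\eta x}g(x)$ is nonincreasing, $g(x)\le e^\eta\int_{x-1}^xg$. By A1, $f/g=h_k^{1-s}h_j^s$ is bounded away from zero for large $x$.

(c) The set $\mathcal Z$ is a closed subgroup of $\mathbb R^2$. Two linearly independent elements would confine almost every $x$ to a countable set. So would an element $(\xi,0)$ with $\xi\neq0$. Hence $\mathcal Z$ lies on a line $\xi=b\omega$. If it filled that line, we would have $p_j=p_ke^{bx}$, so $b=0$ and $p_j=p_k$. Thus $\mathcal Z$ is trivial or cyclic. $\square$

### B.2. Proof for Section 4.2

*Proof of Theorem 1.* We have $U([t,t+1]\times\mathbb R)\le U([0,1]\times\mathbb R)<\infty$ for all $t$. Also, $\psi$ is bounded, and $g\le e^\eta g(m)$ on $[m,m+1]$. The upper bound follows from (4.1) and Lemma 3(b).

For the lower bound we may take $\ell=\ell_e$, since $\ell_H\ge\ell_e$ in two arguments. Fix $\gamma>\eta$. Let $\Phi_K$ be the integral $\Phi$ restricted to $D_K=\{x\le K:|y(x)|\le K\}$. The continuous functions $\Phi_K(\cdot,\gamma)$ increase to $\Phi(\cdot,\gamma)>1$. By compactness, $\min_{0\le s\le1}\Phi_K(s,\gamma)>1$ for some $K$.

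Since $\Phi_K(\cdot,0)\le1$, there is $\tilde\gamma\in[0,\gamma)$ with $\min_s\Phi_K(s,\tilde\gamma)=1$. Let $\tilde s$ attain this minimum. Let $\tilde{\mathrm E}$ refer to the probability density $1_{D_K}p_k^{1-\tilde s}p_j^{\tilde s}e^{\tilde\gamma x}$. The first-order condition for $\tilde s$ gives
$$\tilde{\mathrm E}Y=0\ \text{ if }0<\tilde s<1,\qquad\tilde{\mathrm E}Y\ge0\ \text{ if }\tilde s=0,\qquad\tilde{\mathrm E}Y\le0\ \text{ if }\tilde s=1.$$

Repeat the derivation of (4.1) at $(\tilde s,\tilde\gamma)$. Keep only IETs in $D_K$, and keep only the term $n=N_T=\max\{n:T_n\le T\}$. Then $T-T_{N_T}\le K$, and the survivor functions are bounded away from zero on $[0,K]$. Hence
$$e^{\tilde\gamma T}J_{kj}(T)\ge C^{-1}\,\tilde{\mathrm E}\exp\big(\min\{-\tilde sW_{N_T},(1-\tilde s)W_{N_T}\}\big).$$
By the strong law, $W_{N_T}/T\to\tilde{\mathrm E}Y/\tilde{\mathrm E}X$. In each of the three cases the minimum is therefore $o(T)$ a.s. It follows that $\liminf T^{-1}\ln J_{kj}(T)\ge-\tilde\gamma>-\gamma$. Let $\gamma\downarrow\eta$. $\square$

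### B.3. Proofs for Section 4.3

*Proof of Theorem 2.* We use band-limited test functions, as in the standard proof of the local limit theorem [20, Ch. 10]. The function $r$ is regularly varying with index $-1/\alpha>-1$, so $1/T=o(r(T))$.

Define
$$\Lambda_T(\phi)=\frac1{r(T)}\int\phi(T-t,w)\,\frac tTe^{1-t/T}\,U(dt,dw).$$
Let $I_T(\phi)=\iint\phi$ for a non-lattice pair. For a lattice pair, let
$$I_T(\phi)=d\sum_m\int\phi(x,b(T-x)+md)\,dx.$$

*Step 1: Fourier inversion.* Let $\phi$ be a Schwartz function whose transform $\hat\phi(\xi,\omega)=\iint\phi(x,w) e^{-i\xi x-i\omega w}dx\,dw$ has compact support. Put
$$\zeta=1/T+i\xi,\qquad F=\mathrm Ee^{-\zeta X+i\omega Y},\qquad F_1=\mathrm E\,Xe^{-\zeta X+i\omega Y}.$$
Since $|F|<1$, we have $\sum_n\mathrm E\,T_ne^{-\zeta T_n+i\omega W_n}=F_1/(1-F)^2$. Therefore
$$\Lambda_T(\phi)=\frac1{4\pi^2Tr(T)}\iint\hat\phi(\xi,\omega)\frac{e^{\zeta T}F_1}{(1-F)^2}\,d\xi\,d\omega.\tag{B.1}$$
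The support of $\hat\phi$ contains finitely many points of $\mathcal Z$. Outside small fixed neighbourhoods of these, $|1-F|$ is bounded away from zero for large $T$. That region contributes $O(1/(Tr(T)))=o(1)$.

*Step 2: The singular points.* As $(\zeta,\omega)\to0$ with $\operatorname{Re}\zeta>0$, dominated convergence gives
$$1-F=1-\chi(\omega)+\mathrm E[e^{i\omega Y}(1-e^{-\zeta X})]=1-\chi(\omega)+\mu\zeta(1+o(1)).$$
The angle between $\zeta$ and $e^{\pm i\theta}$ is at most $\pi/2+|\theta|<\pi$. So $|1-F|\ge C^{-1}(|\zeta|+\kappa(|\omega|))$ near the origin.

Substitute $\xi=\xi'/T$ and $\omega=\omega'/B_T$, and fix $\alpha'\in(1,\alpha)$. Potter's bound [21, Theorem 1.5.6] gives $T\kappa(|\omega'|/B_T)\ge C^{-1}|\omega'|^{\alpha'}$ when $|\omega'|\ge1$ and $|\omega|$ is small. Hence
$$|T(1-F)|^{-2}\le C(1+|\xi'|+|\omega'|^{\alpha'})^{-2},$$
and the right side is integrable on $\mathbb R^2$. Pointwise, $F_1\to\mu$ and
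$$T(1-F)\to\mu(1+i\xi'+\Theta),\qquad\Theta=e^{i\theta\operatorname{sgn}\omega'}|\omega'|^\alpha.$$
Laplace inversion in $\xi'$ gives
$$\iint\frac{e^{1+i\xi'}}{(1+i\xi'+\Theta)^2}\,d\xi'd\omega'=2\pi\int e^{-\Theta}d\omega'=4\pi\,\Gamma(1+1/\alpha)\cos(\theta/\alpha).$$
So the origin contributes $\hat\phi(0,0)+o(1)$ to (B.1).

Both $F$ and $F_1$ are invariant under shifts by $\mathcal Z$. Adding the contributions of all the singular points and using Poisson summation, we find
$$\Lambda_T(\phi)=\sum_{(\xi,\omega)\in\mathcal Z}\hat\phi(\xi,\omega)e^{i\xi T}+o(1)=I_T(\phi)+o(1).\tag{B.2}$$

*Step 3: Compactly supported functions.* Take a strictly positive test function $\phi_0$. One example is $|\varphi|^2*|\varphi|^2$, where $\hat\varphi$ is smooth, nonzero and compactly supported.

Pass to a sequence of times along which $bT$ converges modulo $d$, so that $I_T$ has a limit $I$. In the non-lattice case no subsequence is needed. Apply (B.2) to the functions $\phi_0e^{i\xi x+i\omega w}$. Lévy's continuity theorem shows that $\phi_0\Lambda_T\to\phi_0I$ weakly.

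The line $x=0$ is $I$-null. Also, $(t/T)e^{1-t/T}\to1$ uniformly for bounded $T-t$. Every sequence of times has a subsequence as above, so
$$\frac1{r(T)}\int\phi(T-t,w)\,U(dt,dw)=I_T(\phi)+o(1)\tag{B.3}$$
whenever $\phi$ is $1_{x\ge0}$ times a continuous function of compact support.

Translating $\phi_0$ in $w$ leaves $|\hat\phi_0|$ unchanged. The bounds in Steps 1 and 2 therefore also give, for large $T$,
$$\sup_wU([T-1,T]\times[w,w+1])\le Cr(T).\tag{B.4}$$

*Step 4: Removing the compact support.* We need (B.3) for $\phi(x,w)=1_{x\ge0}\,g(x)\psi(w+z(x))$. For $x\ge0$,
$$e^{-\eta x}\phi(x,w)=e^{-sw}\ell(\pi_kS_k(x),\pi_je^wS_j(x))$$
is nonincreasing in $x$. So $\phi\le Cg(m)\psi(l+z(m))$ on the square $[m,m+1]\times[l,l+1]$. These bounds are summable over $m\ge0$ and $l\in\mathbb Z$.

By (B.4) and regular variation, each square with $m\le T/2$ has mass at most $Cr(T)$. So those outside a large compact set contribute an arbitrarily small multiple of $r(T)$. The strips with $m>T/2$ contribute at most
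$$C\sum_{m>T/2}g(m)\le CP[X>T/2-1]=O(1/T).$$
Thus (B.3) holds for this $\phi$. Since $I_T(\phi)=A(T)$, the theorem follows from (4.1).

For a Gaussian pair, take $\theta=0$, $\kappa(\omega)=\sigma^2\omega^2/2$ and $B_T^2=\sigma^2T/(2\mu)$. $\square$

*Proof of Theorem 3.* Let $\Psi(w)=\int g(x)\psi(w+z(x))dx$. It is integrable and $\ln\Psi$ is 1-Lipschitz, so its suprema over the intervals $[l,l+1]$ are summable. By (4.1),
$$\int_0^Te^{\eta t}J_{kj}(t)\,dt\le\sum_{n\ge0}\mathrm E[\Psi(W_n);T_n\le T].\tag{B.5}$$
If $\int f<1$, the sum is bounded. It is also bounded if $\int f=1$ and $Y$ has a finite nonzero mean, because the renewal measure of $W_n$ is then uniformly bounded on unit intervals. It remains to treat $\int f=1$ with $\mu=\infty$ or $\mathrm EY^2=\infty$.

Put $Q_n=\sup_wP[w\le W_n\le w+1]$, which is nonincreasing in $n$. Esseen's inequality [22] states that $Q_n\le C_\delta\int_{-\delta}^\delta|\chi|^nd\omega$ for each $\delta>0$. By Fatou's lemma,
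$$\liminf_{\omega\to0}\frac{1-|\chi(\omega)|^2}{\omega^2}\ge\operatorname{var}Y\in(0,\infty].$$
Hence $Q_n=O(n^{-1/2})$. If $\mathrm EY^2=\infty$, rescaling by $\sqrt n$ and dominated convergence give $Q_n=o(n^{-1/2})$.

Fix $\epsilon>0$. The terms of (B.5) with $n\le\epsilon T$ sum to at most $C(1+\sqrt{\epsilon T})$. For larger $n$, conditioning on the first $\lfloor n/2\rfloor$ steps bounds the term by $CQ_{\lceil n/2\rceil}P[T_{\lfloor n/2\rfloor}\le T]$. These terms sum to at most
$$CQ_{\lceil\epsilon T/2\rceil}\,U([0,T]\times\mathbb R).$$
By the elementary renewal theorem, the last factor is $O(T)$, and it is $o(T)$ if $\mu=\infty$. In both remaining cases the product is $o(\sqrt T)$. Let $\epsilon\downarrow0$. $\square$

### B.4. Proofs for Section 4.4

Put
$$v(x)=y(x)-\Delta x,\qquad z_0(x)=z(x)-\Delta x,\qquad\bar v(x)=(a_k-a_j)\ln x+\ln(c_j/c_k).$$
By A3, $v=\bar v+o(1)$ and $z_0=\bar v+O(1)$ at infinity. Also, $z_0$ is continuous on $[0,\infty)$. Write $V=v(X)$ and $V_n=W_n-\Delta T_n$. Exchanging $k$ and $j$ if necessary, we assume $\Delta\ge0$.

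*Proof of Lemma 4.* Let $\beta(s)=\beta_k-s\Delta$. Then $f(x)\sim cx^{-a}e^{-(\beta(s)-\eta)x}$, so $\eta\le\beta(s)$. Strict inequality would make the pair Gaussian, by Lemma 2(c). Hence $\eta=\beta(s)$ and $a>1$. Since the pair is not saturated, $\Delta>0$.

Because $a>1$, the integral
$$\int fe^{\theta v}=\Phi(s+\theta,\beta(s+\theta))$$
is finite for small $|\theta|$. So $V$ has exponential moments. For small $\theta<0$ we have $\beta(s+\theta)>\eta$, so the integral exceeds $1$. Letting $\theta\uparrow0$ gives $\int f=1$.

For the same $\theta$, the function $\Phi(s+\theta,\gamma)$ is finite and exceeds $1$ for $\gamma$ slightly above $\eta$. Thus $\mathrm Ee^{\theta Y}=\Phi(s+\theta,\eta)\ge1$. As $\theta\uparrow0$, the integrable variables $(e^{\theta Y}-1)/\theta$ increase to $Y$, and their means are nonpositive. So $Y$ is integrable and $\mathrm EY\le0$.

It follows that $X=(Y-V)/\Delta$ is integrable, so $a>2$. If $\mathrm EY=0$ and $a>3$, the pair would be Gaussian. $\square$

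*Proof of Theorem 4(a), (b).* The variable $Y=\Delta X+V$ has mean zero and an exponentially small left tail. Its right tail is $P[Y>x]\sim c\Delta^\alpha x^{-\alpha}/\alpha$, with $\alpha=a-1$. The standard expansions for stable domains of attraction [19, XVII.5] give, as $\omega\downarrow0$,
$$1-\chi(\omega)\sim\begin{cases}\frac12c\Delta^2\omega^2\ln(1/\omega),&\alpha=2,\\ e^{i\pi(1-\alpha/2)}c\,\Gamma(-\alpha)(\Delta\omega)^\alpha,&1<\alpha<2.\end{cases}$$
Apply Theorem 2, with $B_T^2=c\Delta^2T\ln T/(4\mu)$ in the first case and $B_T=\Delta(c\,\Gamma(-\alpha)T/\mu)^{1/\alpha}$ in the second. $\square$

*Proof of Theorem 4(c).* We use a one-big-jump decomposition, as is done for a lattice model in [18]. Note that $\mathrm EV=-\lambda$. Put $\tau=\Delta/\lambda$, so that $u=1-\mu\tau$. Formula (4.1) reads
$$e^{\eta T}J_{kj}(T)=\sum_n\mathrm E\big[g(T-T_n)\,\psi(\Delta T+V_n+z_0(T-T_n));T_n\le T\big].\tag{B.6}$$

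Let $G(w)=\sum_n\mathrm E\psi(w+V_n)$. By the renewal theorem on the line [19, XI.9], $G$ is bounded, and as $w\to+\infty$,
$$\lambda G(w)=o(1)+\begin{cases}\int\psi,&V\text{ non-arithmetic},\\ d\sum_m\psi(w+md),&V\text{ arithmetic with span }d.\end{cases}\tag{B.7}$$
The convergence is uniform in $w$ modulo $d$, because $\ln G$ is 1-Lipschitz.

These two cases match Definition 2. If $V$ is arithmetic, the pair is lattice with $b=\Delta$. Conversely, for a lattice pair, the distance from the continuous function $(\Delta-b)x+\bar v(x)$ to $d\mathbb Z$ tends to zero. This forces $b=\Delta$ and makes $\bar v$ a constant in $d\mathbb Z$. So $V$ is arithmetic with span $d$.

*Step 1: There are about $\tau T$ events.* For small $|\theta|$, we have $\psi(w)\le Ce^{\theta w}$ and $\ln\mathrm Ee^{\theta V}=-\lambda\theta+O(\theta^2)$. Hence
$$\mathrm E\psi(\Delta T+V_n)\le C\exp\{-\theta\lambda(n-\tau T)+Cn\theta^2\}.$$
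Fix $\delta>0$, and take $\theta$ small with the sign of $n-\tau T$. Then
$$\sum_{|n-\tau T|>\delta T}(n+1)\,\mathrm E\psi(\Delta T+V_n)$$
is exponentially small in $T$. Shifting the argument of $\psi$ by $O(\ln T)$ costs only a power of $T$. We may therefore discard these $n$, both in (B.6) and in the sums below.

*Step 2: Some interval is long.* Let $0<\epsilon<u/4$ and $n\le(\tau+u/(4\mu))T$. Suppose that $X_1,\dots,X_n$ and $T-T_n$ are all at most $\epsilon T$. Then $T_n-n\mu\ge uT/2$.

We bound the probability of this by the Fuk–Nagaev method [23]. Fix $1<p<\min(2,a-1)$ and let $h=(p-1)\ln T/(\epsilon T)$. For $0\le x\le\epsilon T$,
$$e^{hx}\le1+hx+(x/\epsilon T)^pT^{p-1}.$$
Thus $\mathrm Ee^{h\min(X,\epsilon T)}\le\exp(h\mu+C_\epsilon/T)$. By Markov's inequality, the probability is $O(T^{-(p-1)u/(2\epsilon)})$. Fix $\epsilon$ so small that these trajectories contribute $O(T^{-a})$ to (B.6).

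*Step 3: The long interval is a completed IET.* If $x=T-T_n>\epsilon T$, then $g(x)\le CT^{-a}$ and $z_0(x)=\bar v(T)+O(1)$. Such trajectories contribute at most $CT^{-a}\sup G$.

Up to $O(T^{-a})$, we may thus restrict (B.6) to trajectories whose longest completed IET exceeds $\epsilon T$. Single out that IET and let $n$ count the others. By symmetry, we obtain $\int_0^Tg(x)H_T(x)\,dx$, where
$$H_T(x)=\sum_n(n+1)\,\mathrm E\big[f(x_*)\,\psi(\Delta T+V_n+v(x_*)+z_0(x));\ x_*>\max(\epsilon T,X_1,\dots,X_n)\big]$$
and $x_*=T-x-T_n$.

Put $w_T=\Delta T+\bar v(uT)+z_0(x)$. For $\epsilon T<x_*\le T$, we have $f(x_*)\le CT^{-a}$ and $v(x_*)=\bar v(uT)+O(1)$. The $n$th random summand of $H_T(x)$ is therefore at most
$$C(n+1)T^{-a}\psi(w_T+V_n).\tag{B.8}$$
With Step 1, this gives $H_T(x)\le CT^{1-a}$ uniformly in $x\le T$.

*Step 4: The limit.* Fix $x$ and a small $\delta>0$. Let $\Omega_T$ be the event that $|T_n-n\mu|\le\delta T$ for all $n\le2\tau T$. By the strong law, $P[\Omega_T]\to1$.

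Suppose that $\Omega_T$ occurs and $|n-\tau T|\le\delta T$. Then $x_*=uT+O(\delta T)$ and $X_i\le2\delta T+\mu$ for $i\le n$. So the constraint in $H_T$ holds for large $T$, and the summand equals
$$(1+O(\delta))\,\tau Tf(uT)\,\psi(w_T+V_n).$$

To handle $\Omega_T^c$, let $\Sigma=\sum_n\psi(w_T+V_n)$. The Markov property gives $\mathrm E\Sigma^2\le2(\sup G)^2$. By Cauchy–Schwarz, $\mathrm E[\Sigma;\Omega_T^c]\to0$. Combining this with (B.8) and Step 1, and letting $\delta\downarrow0$, we get
$$H_T(x)=\tau Tf(uT)\,(G(w_T)+o(1)).$$

In the lattice case, $w_T\equiv b(T-x)+z(x)$ modulo $d$. So (B.7) and dominated convergence in $x$ give
$$e^{\eta T}J_{kj}(T)=\frac{\tau T}{\lambda}f(uT)\,(A(T)+o(1)).$$
Since $f(uT)\sim c(uT)^{-a}$, this is the stated formula. $\square$

## Appendix C. Proofs for Section 5

We first show that the triple affinities satisfy a defective renewal equation at the rate $\eta^*$. This holds even if all three pairs of the triple lie in $\mathcal D$.

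**Lemma 5. Triple Affinity Bounds.** The weights of each triple can be chosen so that $\tilde R(T)=e^{\eta^*T}R_{kjl}(T)$ has the following properties.

(a) $\int_0^\infty\tilde R(t)\,dt<\infty$.

(b) If every pair in $\mathcal D$ has $\int xf<\infty$, then $\tilde R(T)=O(1/T)$.

(c) If A3 holds and every pair in $\mathcal D$ is gapped, then $\tilde R(T)=O(T^{-a^*})$, where $a^*$ is the smallest index $a$ in $\mathcal D$.

*Proof.* For each of the three pairs in the triple, multiply its $f$ and $g$ by $e^{-(\eta-\eta^*)x}$. Call the results $f_i$ and $g_i$, for $i=1,2,3$. Put
$$f_0=(f_1f_2f_3)^{1/3},\qquad g_0=(g_1g_2g_3)^{1/3}.$$
Then $f_0=p_k^{s_k}p_j^{s_j}p_l^{s_l}e^{\eta^*x}$ for some positive weights with sum $1$. The function $g_0$ has the same form with survivor functions. For these weights,
$$\tilde R=\sum_{n\ge0}f_0^{*n}*g_0.$$

Let $q_0=\int f_0$. The arithmetic–geometric mean inequality gives $q_0\le1$, with equality only if $f_1=f_2=f_3$ a.e.

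Suppose that equality holds. At almost every $x$, one number is then a strict convex combination of each two of $\ln p_k(x)$, $\ln p_j(x)$ and $\ln p_l(x)$. The lower two values show that it is at most the median, and the upper two show that it is at least the median. So it equals the median, and strictness forces all three values to coincide. This contradicts the distinctness of the densities. Hence $q_0<1$.

(a) The integral equals $(1-q_0)^{-1}\int g_0$, which is finite by Lemma 3(b).

(b) Pairs outside $\mathcal D$ carry an exponentially decaying factor. With Lemma 3(b), this shows that $\int xf_0$ and $\sup_x xg_0(x)$ are finite. Writing $T$ as the sum of the $n+1$ interval lengths gives
$$T(f_0^{*n}*g_0)(T)\le C(n+1)q_0^n.$$
Now sum over $n$.

(c) For some $x_0$, we have $f_0+g_0\le Cx^{-a^*}$ on $[x_0,\infty)$. One of the $n+1$ intervals has length at least $T/(n+1)$. If $n+1\le T/x_0$, bound the factor for that interval by its supremum and integrate the others. This gives
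$$(f_0^{*n}*g_0)(T)\le C(n+1)^{1+a^*}q_0^n\,T^{-a^*}.$$
Each remaining term is at most $Cq_0^n$, and their sum is exponentially small. $\square$

*Proof of Theorem 5.* We work with $J$, which covers both $P_e$ and $\mathcal H$.

Part (a) follows from Lemma 1, Theorem 1 and Lemma 2(b).

For the other parts, Lemma 1 and Theorem 1 give, for some $\epsilon>0$,
$$e^{\eta^*T}J(T)=\sum_{\{k,j\}\in\mathcal D}e^{\eta^*T}J_{kj}(T)+O\Big(e^{-\epsilon T}+\sum_{\text{triples}}\tilde R(T)\Big).\tag{C.1}$$

For (b), integrate (C.1). The remainder has a bounded integral by Lemma 5(a). The non-Gaussian pairs contribute $o(\sqrt T)$ by Theorem 3. For the Gaussian pairs, use Theorem 2 and
$$\int_0^TA(t)t^{-1/2}dt\sim2\bar A\sqrt T.$$
This proves the limit. If $\mathcal G$ is empty, the limit is zero, so the lower limit in (b) is zero. Otherwise, the lower limit is positive because $J\ge J_{kj}$ for a pair in $\mathcal G$.

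In (c) and (d), every pair in $\mathcal D$ has $\mu<\infty$, by Definition 1 or Lemma 4. If some pair in $\mathcal D$ is Gaussian or critical, then $1/T=o(r(T))$ for that pair. The remainder in (C.1) is then negligible by Lemma 5(b). Otherwise, all pairs in $\mathcal D$ are gapped. The main term then has order $T^{1-a^*}$, and the remainder is $O(T^{-a^*})$ by Lemma 5(c). In both cases, Theorems 2 and 4 give the stated formulas. $\square$
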